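# A linearly convergent decentralized method for single-market Nash–Cournot equilibrium problems with nonincreasing best replies and nonconvex costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the $n$ firms of a Nash–Cournot market must communicate to reach an equilibrium. Each firm knows only its own data, and its private computations, which include one-dimensional global optimization, are not counted. For a single market with continuous prices and nonincreasing best replies, we present a method that converges to an exact pure equilibrium at a universal linear rate and exchanges $O(n)$ numbers per step. The costs may be arbitrary lower semicontinuous functions on compact strategy sets. With Lipschitz prices, $O(n\log^2(n/\varepsilon))$ bits then suffice for an $\varepsilon$-equilibrium. If the best replies are not monotone but the profits are quasiconcave, a second method needs $O(n^2\log^3(n/\varepsilon))$ bits. In contrast, two firms with nonconvex costs and strategy sets, competing in four markets with affine prices, may need $\varepsilon^{-c}$ bits for an absolute constant $c>0$.

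**Keywords:** Nash–Cournot equilibrium model; Generalized mixed equilibrium problem; Nonconvex cost; Linear convergence; Communication complexity

## 1 Introduction

Let $n\ge2$ firms produce one commodity. Firm $i$ has a nonempty compact strategy set $U_i\subset[0,K]$, a continuous price function $p_i:[0,nK]\to\mathbb R$ and a lower semicontinuous cost $h_i:U_i\to\mathbb R$. If it produces $y$ and its rivals produce $s$ in total, then its profit is
$$\pi_i(y,s)=y\,p_i(y+s)-h_i(y).$$
Write $s_i(x)=\sum_{l\ne i}x_l$. The Nash–Cournot equilibrium problem is: Find $x^*\in U=U_1\times\dots\times U_n$ such that
$$\pi_i(x_i^*,s_i(x^*))\ge\pi_i(y,s_i(x^*))\quad\text{for all }y\in U_i\text{ and all }i.\tag{1}$$
A point that satisfies these inequalities up to an additive error $\varepsilon$ is called an $\varepsilon$-equilibrium.

Put $\phi(x)=\sum_ih_i(x_i)$ and
$$F(x,y)=\sum_i\big[x_ip_i(x_i+s_i(x))-y_ip_i(y_i+s_i(x))\big].$$
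Then (1) becomes a generalized mixed equilibrium problem: Find $x^*\in U$ such that
$$F(x^*,y)+\phi(y)-\phi(x^*)\ge0\quad\text{for all }y\in U.\tag{2}$$

In 2021, Chuasuk and Kaewcharoen [4] proposed an inertial Krasnoselski–Mann method for a class of problems containing (2), with $U$ and $\phi$ convex and $F$ monotone. Their aims were faster convergence and step sizes that need no global constant of the problem. They stated the market model with general prices and costs, and applied their method to the affine case. Their theorem asserts weak convergence and gives no rate.

Convexity fails in many markets, since it excludes economies of scale, set-up costs and indivisible outputs. Even smooth concave costs can make the problem highly degenerate.

**Example 1.1** Let $n=2$, $U_i=[0,1]$ and $p_i(\sigma)=3-\sigma$. Take $\psi\in C^2[0,1]$ with $|\psi''|<1$ and $\psi'(0)=\psi'(1)=0$, and set
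$$h_1(y)=2y-\tfrac12y^2+\psi(y),\qquad h_2(y)=2y-\tfrac12y^2.$$
Both costs are increasing and concave, and both profits are strictly concave in the firm's own output. The equilibria are the points $(u,1-u)$ with $\psi'(u)=0$. They may form a Cantor set, and $\psi'$ may vanish there to infinite order, in which case no Hölder error bound holds.

Novshek [13] proved that equilibria exist for nonconvex costs whenever best replies are nonincreasing, and Kukushkin [11] isolated the underlying fixed point theorem. Dubey et al. [5] showed that such games have a pseudo-potential, which yields convergence results for best reply processes. Muu et al. [12] studied algorithms for concave costs. For convex costs and integer outputs, Abolhassani et al. [1] computed an equilibrium in $O(n\log^2Q)$ operations, where $Q$ bounds the total output. Recent complexity results for several markets are given in [8].

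In a market, each firm's data are private, so the speed of any adjustment process is limited by the amount of communication needed. This amount is exponential in the number of players for general games [9], and even for potential games [2]. We know of no earlier bound polylogarithmic in $1/\varepsilon$ for problem (1) with general nonconvex costs.

In this paper, we prove the following results.

1. If best replies are nonincreasing, then Algorithm 1 is within $(n+1)K(3/4)^{\lfloor k/2\rfloor}$ of an exact equilibrium after $k$ steps, each exchanging $O(n)$ numbers (Theorem 4.1). No convexity, smoothness, finite description, uniqueness or error bound is assumed.
2. With Lipschitz prices, a number of bits polynomial in $n$ and $\log(1/\varepsilon)$ suffices for an $\varepsilon$-equilibrium under either classical existence hypothesis: nonincreasing best replies or quasiconcave profits (Theorem 4.2).
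3. No such bound holds for four markets with nonconvex costs and strategy sets, even with two firms, affine prices and randomization (Theorem 5.1).

The idea of lowering the total output while following branches of the best replies is due to Novshek [13]. Our contribution is a certificate that allows this process to be bisected without visiting the branches one by one. Lemma 3.3 uses the familiar block technique for selection from sorted lists and for convex resource allocation (cf. [6, 10]). The problem solved by Algorithm 2 is related to the mountain climbing problem [7]. Theorem 5.1 is a reduction from a theorem of Babichenko, Dobzinski and Nisan [2].

## 2 Preliminaries

In a *decentralized method*, a coordinator who knows $n$, $K$ and the required accuracy exchanges messages with the firms. Only firm $i$ knows $(U_i,p_i,h_i)$. We count the numbers or bits exchanged, and not the computations that a firm performs on its own data. For real-valued messages, our coordinator uses only sums, comparisons and dyadic scalings, so no information is hidden in digits.

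For $s\in[0,(n-1)K]$, let
$$\mathrm{BR}_i(s)=\operatorname*{argmax}_{y\in U_i}\pi_i(y,s).$$
The profit is upper semicontinuous, and it is continuous in $s$. Hence $\mathrm{BR}_i$ has nonempty compact values and a closed graph. We say that firm $i$ has *nonincreasing best replies* if $r_i(s)=\max\mathrm{BR}_i(s)$ is nonincreasing. In that case $r_i$ is left-continuous by the closedness of the graph.

The next lemma is standard (cf. [13]).

**Lemma 2.1** *Firm $i$ has nonincreasing best replies, whatever $U_i$ and $h_i$ are, if either*

(i) *$p_i$ is concave and nonincreasing; or*

(ii) *$p_i\in C^2$, $p_i'\le0$ and $p_i'(\sigma)+\sigma p_i''(\sigma)\le0$ for all $\sigma$.*

*Proof* Let $s<s'$. In both cases, $y\mapsto y[p_i(y+s')-p_i(y+s)]$ is nonincreasing. If $y'=r_i(s')>y=r_i(s)$, then
$$\pi_i(y',s)-\pi_i(y,s)\ge\pi_i(y',s')-\pi_i(y,s')\ge0.$$
Thus $y'\in\mathrm{BR}_i(s)$, which contradicts the maximality of $y$. □

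**Lemma 2.2** ([2]) *There are constants $c_0,C_0>0$ and, for infinitely many $M$, a graph with $M$ vertices and maximum degree four that has the following property. Suppose that two parties hold functions $F_1$ and $F_2$ from the vertices to $\{1,\dots,\lceil M^{C_0}\rceil\}$. Every randomized protocol that finds a local minimum of $F_1+F_2$ with probability at least $2/3$ on all inputs exchanges $\Omega(M^{c_0})$ bits in the worst case.*

The result is stated in [2] for local maxima, which is equivalent.

## 3 Convergence analysis

In this section, we work with reply functions only. We return to profits in Sect. 4.

**Assumption 3.1** Each $r_i:[0,(n-1)K]\to[0,K]$ is nonincreasing and left-continuous.

Extend $r_i$ by the value $r_i((n-1)K)$ on $((n-1)K,nK]$, and by $0$ beyond $nK$. For $y\ge0$, define
$$g_i(y)=y+\sup\{s\ge0:r_i(s)\ge y\},\qquad\sup\emptyset=-\infty.$$
Thus $g_i(y)$ is the largest total output at which firm $i$, producing $y$, does not wish to produce less. By left continuity,
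$$g_i(y)\ge y+s\iff r_i(s)\ge y\qquad(s,y\ge0).\tag{3}$$
Hence $g_i$ is upper semicontinuous. Moreover, $g_i(0)=+\infty$ and $g_i\le(n+1)K$ on $(0,\infty)$. For nonconvex costs, $g_i$ may have infinitely many local maxima.

The method maintains the following certificate.

**Definition 3.2** Let $a\in\mathbb R_+^n$ and $\sigma\in\mathbb R$. The pair $(a,\sigma)$ is a *bracket* if its *slack* $R=\sigma-\sum_ia_i$ is positive and the following hold:

B1. $g_i\le\sigma$ on $(a_i,a_i+R]$ for every $i$.

B2. Either $g_i(a_i)\ge\sigma$ for every $i$, or there is exactly one firm $j$ with $\lambda:=g_j(a_j)<\sigma$, and
$$a_j+\sum_{i\ne j}\max\{y\in[a_i,a_i+R]:g_i(y)\ge\lambda\}<\lambda.\tag{4}$$

In the first case of B2, the bracket is *complete*. In the second case, $j$ is its *exceptional firm*.

If $a'\ge a$, $\sigma'\le\sigma$ and $R'=\sigma'-\sum_ia_i'$, then $a_i'+R'=\sigma'-s_i(a')$, and so
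$$[a_i',a_i'+R']\subset[a_i,a_i+R]\quad\text{for all }i.\tag{5}$$

Fix a bracket, a length $c\in(0,R]$ and a set $I$ of nonexceptional firms. For $i\in I$ and $\tau\le\sigma$, put
$$X_i(\tau)=\max\{y\in[a_i,a_i+c]:g_i(y)\ge\tau\},$$
$$X_i^+(\tau)=\sup\big(\{a_i\}\cup\{y\in(a_i,a_i+c]:g_i(y)>\tau\}\big).$$
If $y$ is either of these points, then upper semicontinuity gives
$$g_i(y)\ge\tau\quad\text{and}\quad g_i\le\tau\text{ on }(y,a_i+c].\tag{6}$$
Also, $X_i(\tau')\le X_i^+(\tau)\le X_i(\tau)$ for $\tau<\tau'\le\sigma$. Define
$$D(\tau)=\sigma-\tau+\sum_{i\in I}(X_i(\tau)-a_i),\qquad D^+(\tau)=\sigma-\tau+\sum_{i\in I}(X_i^+(\tau)-a_i).$$

A *query* asks one firm for one of the following:

- the maximum of $g_i$ on a closed interval, with a maximizer;
- the point $X_i(\tau)$ or $X_i^+(\tau)$;
- a point of an interval $(u,v]$ at which $g_i>\tau$, if there is one.

**Lemma 3.3** *With $O(n)$ queries, the coordinator can find $\mu\le\sigma$ such that*
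$$D(\mu)\ge R/4\quad\text{and}\quad D^+(\mu)\le R/2.\tag{7}$$

*Proof* Let $\delta$ be the integer power of two with $R/(16n)<\delta\le R/(8n)$, and let $\kappa=\lceil R/(4\delta)\rceil\le4n$. For $l=1,2,\dots$, put
$$v_{0,l}=\sigma-l\delta,\qquad v_{i,l}=\max\{g_i(y):a_i+l\delta\le y\le a_i+c\}\quad(i\in I),$$
where $\max\emptyset=-\infty$. Each list is nonincreasing, and all entries are at most $\sigma$ by B1. Let $\mu$ be the $\kappa$th largest entry, counted with multiplicity. It is finite, and merging the lists finds it with at most $n+\kappa$ queries.

If list $i\in I$ has $l$ entries at least $\mu$, then $X_i(\mu)-a_i\ge l\delta$. If it has exactly $l$ entries greater than $\mu$, then $X_i^+(\mu)-a_i\le(l+1)\delta$. The same bounds hold for list $0$ and the number $\sigma-\mu$. At least $\kappa$ entries are at least $\mu$, and at most $\kappa-1$ exceed it. Therefore
$$D(\mu)\ge\kappa\delta\ge R/4,\qquad D^+(\mu)\le(\kappa+n)\delta\le R/4+(n+1)\delta\le R/2.\qquad\square$$

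Below, $(z,b_{-j})$ denotes the vector with $j$th coordinate $z$ and other coordinates $b_i$.

---

**Algorithm 1** Bisection of brackets

**Initialization.** Set $a=0$ and $\sigma=(n+1)K$. Repeat whichever of the following steps applies.

**Step 1** (complete bracket). Take $I=\{1,\dots,n\}$ and $c=R/2$, and find $\mu$ satisfying (7). Put $b_i=X_i^+(\mu)$ and $\rho=\mu-\sum_ib_i$.

(a) If $g_i\le\mu$ on $(b_i,b_i+\rho]$ for every $i$, replace the numbers $b_i$ by $X_i(\mu)$ one at a time, stopping as soon as $\mu-\sum_ib_i\le3R/4$. The new pair is $(b,\mu)$.

(b) Otherwise, choose $j$ and $z\in(b_j,b_j+\rho]$ with $g_j(z)>\mu$. The new pair is $((z,a_{-j}),\sigma)$.

**Step 2** (exceptional firm $j$). Take $I=\{i:i\ne j\}$ and $c=R$, and find $\mu$ satisfying (7). Put $m=a_j+R-D^+(\mu)$. Let $\gamma$ be the maximum of $g_j$ on $[a_j,m]$, attained at $w$.

(c) If $\gamma\le\mu$, the new pair is $((a_j,X_{-j}(\mu)),\mu)$.

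If $\gamma>\mu$, put $e=\gamma-\sum_{i\ne j}X_i(\gamma)$ and proceed as follows.

(d) If $g_j\le\gamma$ on $(m,e]$, the new pair is $((w,X_{-j}(\gamma)),\gamma)$.

(e) Otherwise, choose $z\in(m,e]$ with $g_j(z)>\gamma$. The new pair is $((z,a_{-j}),\sigma)$.

---

**Theorem 3.4** *Let Assumption 3.1 hold, and let $(a^k,\sigma_k)$ be the pair produced by Algorithm 1 after $k$ steps. Each step uses $O(n)$ queries. The sequence $\{a^k\}$ increases coordinatewise to a point $x^*$ such that*
$$x_i^*\in\{r_i(s_i(x^*)),\ r_i(s_i(x^*)+)\}\quad\text{for all }i,\tag{8}$$
*where $r_i(s+)$ denotes the right limit, and*
$$\|x^*-a^k\|_1\le\sigma_k-\sum_ia_i^k\le(n+1)K\,(3/4)^{\lfloor k/2\rfloor}.\tag{9}$$

*Proof* The query bound follows from Lemma 3.3, and the initial pair is a complete bracket.

First, we show that every step turns a bracket into a bracket $(a',\sigma')$ with $a'\ge a$ and $\sigma'\le\sigma$. We write $R'$ for the new slack.

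*Case* (a). By (7), we have $\rho=R-D^+(\mu)\ge R/2$, and making all the replacements would leave the slack $R-D(\mu)\le3R/4$. A replacement is made only while the slack exceeds $3R/4$, and it lowers the slack by at most $c=R/2$. Hence $0<R'\le3R/4$. Condition B1 follows from the hypothesis of (a) and from (5), applied to the pairs before and after the replacements. The new bracket is complete by (6).

Before treating Step 2, note that $\lambda=g_j(a_j)$ satisfies $\lambda\le\gamma\le\sigma$ by B1. Moreover, (4) and (7) give
$$D(\lambda)<R\quad\text{and}\quad a_j+R/2\le m\le a_j+R.\tag{10}$$

*Case* (c). Since $\lambda\le\gamma\le\mu$, we have $D(\mu)\le D(\lambda)<R$. Thus $R'=R-D(\mu)\in(0,3R/4]$.

For $i\ne j$, condition B1 follows from (5) and (6). For $j$, it follows from $a_j+R'\le m$ and $\gamma\le\mu$.

By (6), $g_i(a_i')\ge\mu$ for $i\ne j$. If $\lambda=\mu$, then the new bracket is complete. If $\lambda<\mu$, then (4) persists, because $a_j$ is unchanged and the maxima in (4) are now taken over smaller intervals.

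*Case* (d). Since $\gamma>\mu$, we have $D(\gamma)<D^+(\mu)$. Therefore
$$e=a_j+R-D(\gamma)>m\ge w,$$
and $R'=e-w\in(0,R]$. We have $g_j(w)=\gamma$ and $g_j\le\gamma$ on $(w,e]$. Together with (5) and (6), this shows that the new pair is a complete bracket.

*Cases* (b) *and* (e). In (b), put $\theta=\mu$. In (e), put $\theta=\gamma$ and $b_i=X_i(\gamma)$ for $i\ne j$. In both cases,
$$g_j(z)>\theta,\qquad z+\sum_{i\ne j}b_i\le\theta,\qquad z>a_j+R/2.\tag{11}$$
The last inequality follows from (6) in case (b), and from (10) in case (e).

Since $z\le\theta-s_j(a)\le a_j+R$, condition B1 gives $\lambda':=g_j(z)\le\sigma$. In particular, $\theta<\sigma$. Hence
$$0<\sigma-\theta\le R'=a_j+R-z<R/2.$$
Condition B1 is inherited by (5). If $\lambda'=\sigma$, then the new bracket is complete. Otherwise, let $i\ne j$. By (6), we have $g_i\le\theta<\lambda'$ on $(b_i,a_i+R/2]$, so the new maximum in (4) is at most $b_i$. Then (11) yields (4).

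Next, we prove (9). Every case except (d) multiplies the slack by at most $3/4$. Case (d) does not increase the slack, and it is followed by Step 1. This proves the second inequality of (9). The sequence $\{a^k\}$ is nondecreasing, $\{\sigma_k\}$ is nonincreasing, and $\sum_ia_i^k<\sigma_k$. Thus $a^k\to x^*$ with $\sum_ix_i^*\le\sigma_k$, which gives the first inequality.

Finally, we prove (8). For any bracket and any $i$, put $t_i=\min\{g_i(a_i),\sigma\}-a_i$. By B2,
$$s_i(a)<t_i\le s_i(a)+R.$$
Since $g_i(a_i)\ge a_i+t_i$, relation (3) gives $r_i(t_i)\ge a_i$. By B1,
$$g_i(a_i+R)\le\sigma=a_i+R+s_i(a)<a_i+R+t_i,$$
so (3) also gives $r_i(t_i)<a_i+R$. Along the iteration, we therefore have $t_i^k\to s_i(x^*)$ and $r_i(t_i^k)\to x_i^*$. As $r_i$ is monotone and left-continuous, (8) follows. □

**Corollary 3.5** *Let $N\ge1$, and let each $q_i:\{0,\dots,(n-1)N\}\to\{0,\dots,N\}$ be nonincreasing and known only to firm $i$. A point $u$ with $u_i=q_i(s_i(u))$ for all $i$ can be found deterministically with $O(n\log^2(nN))$ bits of communication.*

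*Proof* Apply Algorithm 1 with $K=N$ and $r_i(s)=q_i(\lceil s-1/2\rceil)$. By (8), the limit $x^*$ is an integer vector. The extended function $r_i$ is continuous at the integer $s_i(x^*)$, so $x_i^*=q_i(s_i(x^*))$. After $O(\log(nN))$ steps, we have $R<1$, and then $x_i^*=\lceil a_i\rceil$.

It remains to bound the lengths of the messages. On each interval $(l,l+1]$ with integer $l\ge0$, the function $g_i(y)-y$ is constant, with value in $\frac12\mathbb Z\cup\{-\infty\}$. Every point returned by a query can therefore be chosen as an integer or as an endpoint of the queried interval. While $R\ge1$, the mesh $\delta$ is a power of two greater than $1/(16n)$, and a step performs only one further halving. Hence all finite numbers exchanged are dyadic rationals with $O(\log(nN))$ bits. □

We now drop monotonicity. Let $N\ge2$, and let $q_i:\mathbb Z\to\{0,\dots,N\}$ be arbitrary. For integers $u$ and $\tau$, put
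$$G_i(u)=u+q_i(u),\qquad Z_i(\tau)=\{u\in\mathbb Z:G_i(u)\le\tau\}.$$
The set $Z_i(\tau)$ grows with $\tau$. It contains all integers up to $\tau-N$ and none above $\tau$.

For $u\in Z_i(\tau)$, let $\ell_i(u,\tau)$ be the distance from $u$ to the next larger element of $Z_i(\tau)$, or $\infty$ if there is none. We call $[u,u+\ell_i(u,\tau))$ the *gap* of $u$. Finite gaps have length at most $N$.

For $u\in\mathbb Z^n$, put $\rho(u,\tau)=(n-1)\tau-\sum_iu_i$. The pair $(u,\tau)$ is a *state* if, for all $i$,
$$G_i(u_i)\le\tau\le G_i(u_i+1)\quad\text{and}\quad0\le\rho(u,\tau)<\ell_i(u_i,\tau).$$
A state is *regular* if $n<\rho(u,\tau)<\ell_i(u_i,\tau)-n$ for all $i$. The first condition gives $u_i\ge\tau-N-1$, so every state has $\tau\le n(N+1)$.

---

**Algorithm 2** Bisection of levels

**Initialization.** Set $\sigma=0$ and $a_i=\max Z_i(0)$. Repeat the following steps while the state $(a,\sigma)$ is regular.

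**Step 1.** Let $J_i$ be the gap of $a_i$, with length $\ell_i$. Let $L$ be the power of two with $L/2\le\min_i\ell_i<L$, or $L=\infty$ if all gaps are infinite. Call firm $i$ *large* if $\ell_i\ge L$, and *small* otherwise. Put $\theta_i=L$ for large firms and $\theta_i=L/2$ for small firms.

**Step 2.** For $\tau\ge\sigma$, let $u_i(\tau)$ be the least $u\in J_i\cap Z_i(\tau)$ with $\ell_i(u,\tau)\ge\theta_i$. Call $\tau$ *good* if all $u_i(\tau)$ exist and $(u(\tau),\tau)$ is a regular state. By bisection between $\sigma$ and $n(N+1)+1$, find a good $\tau$ such that $\tau+1$ is not good.

**Step 3.** Start from $u=u(\tau)$. For $i=1,\dots,n$ in turn, replace $u_i$ by the largest element of $Z_i(\tau+1)$ not exceeding $u_i+\rho(u,\tau+1)$. Set $(a,\sigma)=(u,\tau+1)$.

---

**Theorem 3.6** *Using Algorithm 2, one finds with $O(n^2\log^3(nN))$ bits of communication a pair $(u,\tau)$ such that $|\rho(u,\tau)|\le n$ and, for every $i$, $\tau$ lies between $G_i(u_i)$ and $G_i(u_i+1)$ (in either order, endpoints included).*

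*Proof* The initial pair is a state. In Step 2, the level $\sigma$ is good and $n(N+1)+1$ is not, so the bisection is well defined.

First, we show that the output $(u',\tau+1)$ of Step 3 is a state. Write $\rho=\rho(u(\tau),\tau)$. During that step, the slack starts at $\rho+n-1$, never increases and stays nonnegative. By the maximal choice of $u_i'$, its new gap is longer than the final slack. Regularity gives
$$u_i(\tau)<u_i'+1\le u_i(\tau)+\rho+n<u_i(\tau)+\ell_i(u_i(\tau),\tau).\tag{12}$$
Hence $G_i(u_i'+1)\ge\tau+1$, as required. Moreover, the new gap is contained in the gap of $u_i(\tau)$, and thus in $J_i$.

Next, suppose that the new state is regular. We claim that some new gap is shorter than its threshold $\theta_i$. Assume the contrary. We show that $u'=u(\tau+1)$, which makes $\tau+1$ good and gives a contradiction.

- For a small firm, $J_i$ is shorter than $L$, so it contains at most one gap of length at least $L/2$.
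- For a large firm, the gaps in $J_i$ before $u_i(\tau)$ were shorter than $L$ at level $\tau$, and they can only split. The gaps that start in $[u_i(\tau),u_i')$ have length at most $\rho+n-1$. This is less than $L$: the inequality is trivial if $L=\infty$, and otherwise it follows from (12) for a small firm.

This proves the claim.

Gaps never grow. Consequently, each pass that does not end the algorithm either lowers $L$, or keeps $L$ and lowers the number of large firms. There are thus $O(n\log N)$ passes. Each tests $O(\log(nN))$ levels, and each test uses $O(n\log(nN))$ bits.

Finally, consider the last state $(a,\sigma)$, which is not regular. If $\rho(a,\sigma)\le n$, we return it. Otherwise, some firm $j$ satisfies
$$n<\rho(a,\sigma)<\ell_j\le\rho(a,\sigma)+n.$$
Replace $a_j$ by $u_j=a_j+\ell_j-1$. Then $G_j(u_j)>\sigma\ge G_j(u_j+1)$, and the new value of $\rho$ lies in $[1-n,0]$. □

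## 4 Nash–Cournot oligopolistic market equilibrium problem

**Theorem 4.1** *In problem (1), let the strategy sets be compact, the prices continuous and the costs lower semicontinuous. Assume that every firm has nonincreasing best replies, as under either condition of Lemma 2.1. Then Algorithm 1 exchanges $O(n)$ numbers per step, and its iterates satisfy*
$$\|a^k-x^*\|_1\le(n+1)K\,(3/4)^{\lfloor k/2\rfloor}$$
*for an exact equilibrium $x^*$.*

*Proof* The functions $r_i=\max\mathrm{BR}_i$ satisfy Assumption 3.1. Since $\mathrm{BR}_i$ has a closed graph, both values in (8) belong to $\mathrm{BR}_i(s_i(x^*))$. In particular, they lie in $U_i$. Now apply Theorem 3.4. □

*Remark 1* The slack is a computable bound on the distance to an exact equilibrium, so it provides a rigorous stopping rule. The queries are concrete. Suppose that $p_i(\sigma)=\alpha-\beta\sigma$, that $U_i$ is an interval, and that the profit is differentiable and strictly concave. At interior best replies,
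$$g_i(y)=\frac{\alpha-h_i'(y)}{\beta}-y,$$
and a query is a search over an interval for this function of one variable.

**Theorem 4.2** *Let $K=1$, let every $p_i$ be $\Lambda$-Lipschitz for a known $\Lambda\ge1$, and let $0<\varepsilon\le1$. A deterministic decentralized method leads each firm to its coordinate of an $\varepsilon$-equilibrium with*

(i) *$O(n\log^2(n\Lambda/\varepsilon))$ bits, if every firm has nonincreasing best replies;*

(ii) *$O(n^2\log^3(n\Lambda/\varepsilon))$ bits, if every $U_i$ is an interval and every $\pi_i(\cdot,s)$ is quasiconcave.*

*Proof* Put $N=\lceil4n\Lambda/\varepsilon\rceil$ and $r_i=\max\mathrm{BR}_i$. Since
$$|\pi_i(y,s)-\pi_i(y,s')|\le\Lambda|s-s'|,$$
a best reply to $s'$ is within $2\Lambda|s-s'|$ of the optimal profit against $s$.

(i) Apply Corollary 3.5 to $q_i(l)=\lfloor Nr_i(l/N)\rfloor$, and let $u$ be the fixed point found. Firm $i$ produces $x_i=r_i(s_i(u)/N)$. Then $|x_i-u_i/N|<1/N$, and so $|s_i(x)-s_i(u)/N|\le n/N$. Each firm's loss is therefore at most $2n\Lambda/N\le\varepsilon$.

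(ii) Extend $r_i$ to $\mathbb R$ by composing it with the projection onto $[0,n-1]$. Apply Theorem 3.6 to $q_i(l)=\lfloor Nr_i(l/N)\rfloor$, and put
$$\xi_i=r_i(u_i/N),\qquad\xi_i'=r_i((u_i+1)/N).$$
The number $\tau-u_i$ lies between $q_i(u_i)$ and $q_i(u_i+1)+1$. These numbers are within $1$ of $N\xi_i$ and $N\xi_i'$, respectively. Hence firm $i$ can choose $x_i$ between $\xi_i$ and $\xi_i'$ with
$$|Nx_i-(\tau-u_i)|\le1.$$
Since $\sum_{l\ne i}(\tau-u_l)=u_i+\rho(u,\tau)$, both $u_i/N$ and $(u_i+1)/N$ are within $2n/N$ of $s_i(x)$. The same holds for their projections onto $[0,n-1]$.

It follows that $\xi_i$ and $\xi_i'$ are within $4n\Lambda/N\le\varepsilon$ of the optimal profit against $s_i(x)$. By quasiconcavity, so is $x_i$. □

*Remark 2* If $U_i\subset\{0,\dots,N\}$ and best replies are nonincreasing, then Corollary 3.5 gives an exact equilibrium with $O(n\log^2(nN))$ bits, for arbitrary costs. The coordinator needs at least $n\log_2(N+1)$ bits to learn an equilibrium, even when each $U_i$ is a singleton. For $N\ge n$, the bound is thus optimal up to one logarithmic factor.

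## 5 Several markets

Now let two firms supply four markets with output vectors $x$ and $y$. Write $\mathbf1=(1,1,1,1)$. The price vector is $6\cdot\mathbf1-x-y$, and the profits are
$$\langle6\cdot\mathbf1-x-y,x\rangle-h_1(x)\quad\text{and}\quad\langle6\cdot\mathbf1-x-y,y\rangle-h_2(y).$$
This is a potential game, so an equilibrium exists for compact strategy sets and continuous costs.

**Theorem 5.1** *There is a constant $c>0$ such that the following holds for arbitrarily small $\varepsilon>0$. Consider all such duopolies with compact, possibly nonconvex, strategy sets in $[0,3]^4$ and continuous costs. Every randomized protocol that leads the firms to an $\varepsilon$-equilibrium with probability at least $2/3$ exchanges at least $\varepsilon^{-c}$ bits in the worst case.*

*Proof* Take the graph of Lemma 2.2, with vertices $1,\dots,M$. We may assume that it has no isolated vertex. Replace $F_1(v)$ by $MF_1(v)+v$, and $F_2(v)$ by $MF_2(v)$. This creates no new local minimum, and now $F_1+F_2$ differs by at least $1$ across every edge.

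First, we embed the graph. Put $P_v=(t,t^2,t^3,t^4)$ with $t=v/M$, and let $\Gamma\subset[0,1]^4$ be the union of the segments corresponding to the edges. By Lagrange interpolation, values of size $M^{O(1)}$ at any five of the points $P_v$ are interpolated by an affine function with coefficients of size $M^{O(1)}$.

Apply this to the value $1$ at $P_v$ and the value $0$ at three other vertices. We see that edges meet only at common endpoints, and that the half-edges at $P_v$ have distance at least $M^{-O(1)}$ from all edges not incident to $v$.

Let $A$ be the edgewise linear interpolant of $F_1$ on $\Gamma$. Next, we extend the corresponding interpolant of $F_2$ smoothly. Since the degree is at most four, there is an affine function $\ell_v$ that interpolates $F_2$ at $P_v$ and its neighbors. Mollification gives a smooth function $\omega_v:\mathbb R^4\to[0,1]$ that equals $1$ on the half-edges at $P_v$ and $0$ on the edges not incident to $v$, with first and second derivatives of size $M^{O(1)}$. Fix a smooth function $\chi$ with $\chi(t)=1/t$ for $t\ge1$, and put
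$$B=\chi\Big(\sum_v\omega_v\Big)\sum_v\omega_v\ell_v.$$
On the edge $uv$, only $\omega_u$ and $\omega_v$ can be nonzero, their sum is at least $1$, and $\ell_u=\ell_v$. Thus $f=A+B$ is the edgewise linear interpolant of $F_1+F_2$ on $\Gamma$. Moreover,
$$\|\nabla B\|\le L\quad\text{and}\quad\|\nabla^2B\|\le L\quad\text{on }[-1,2]^4,$$
where $L\ge1$ is independent of the inputs and $L=M^{O(1)}$. Enlarging $L$, we may assume that $L\ge M$.

Now we define the market. Put $\eta=1/(32L^2)$, $\theta=\eta/64$ and $\varepsilon=\theta^2$. Give firm 1 the strategy set $\Gamma$, give firm 2 the set $[0,3]^4$, and define
$$h_1(x)=4\langle\mathbf1,x\rangle-\tfrac12\|x\|^2+\eta A(x),\qquad h_2(y)=4\langle\mathbf1,y\rangle-\tfrac12\|y\|^2+\eta B(2\cdot\mathbf1-y).$$
The cost $h_i$ depends only on $F_i$. Put $z=2\cdot\mathbf1-y$. Up to terms that they do not control, the two firms minimize, respectively,
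$$\tfrac12\|x-z\|^2+\eta A(x)\quad\text{and}\quad\tfrac12\|x-z\|^2+\eta B(z).$$

Let $(x,y)$ be an $\varepsilon$-equilibrium. The second objective is $\frac12$-strongly convex. Its minimizer $z^*$ is interior and satisfies $x-z^*=\eta\nabla B(z^*)$. Hence $\|z-z^*\|\le2\theta$, and
$$\|x-z-\eta\nabla B(x)\|\le\eta^2L^2+2\theta=\eta/16.$$
By Taylor's formula for $B$, firm 1 gains at least
$$\eta\big(f(x)-f(x')\big)-\frac{\eta}{16}\|x'-x\|-\|x'-x\|^2\tag{13}$$
by moving to a point $x'\in\Gamma$.

Write $x=(1-t)P_u+tP_v$, where $uv$ is an edge and $f(P_u)<f(P_v)$. Suppose that $u$ is not a local minimum, so that it has a lower neighbor $w$. If $t\ge\theta$, obtain $x'$ by replacing $t$ with $t-\theta$. If $t<\theta$, take $x'=(1-\theta)P_u+\theta P_w$.

Edges have length at most $2$. In both cases, therefore, $\|x'-x\|\le4\theta$ and $f(x)-f(x')\ge\theta$. By (13), the gain is at least
$$\eta\theta-\frac{\eta\theta}{4}-16\theta^2=32\theta^2>\varepsilon,$$
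a contradiction.

Thus the lower endpoint of an edge containing $x$ is a local minimum of $F_1+F_2$. The two parties can identify it with $O(\log M)$ further bits. Since $M\le1/\varepsilon\le M^{O(1)}$, Lemma 2.2 completes the proof. □

## 6 Conclusion

In a single Nash–Cournot market with nonincreasing best replies, nonconvex costs do not prevent decentralized linear convergence to an exact equilibrium, and the contraction factor is independent of the data. With Lipschitz prices, communication polylogarithmic in the accuracy also suffices for quasiconcave profits. With four markets and nonconvex data, it does not suffice.

Our upper bounds count communication. The work that a firm needs for its one-dimensional global searches depends on its cost function, and we claim no bound for methods restricted to pointwise evaluations. The cases of two and three markets with affine prices are not settled here.
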